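\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Eigenvector moments of structured random matrices\\
from the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Truong and Ossipov for the density of
states and the eigenvector moments of $H=W\tilde HW+D$, where $\tilde H$ is a GUE
matrix and $W$, $D$ are real diagonal matrices that may depend on the dimension.
We assume that the energy lies in the bulk; it suffices that the imaginary part of
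the self-consistent parameter stays away from zero. For the moments we also assume,
as is necessary, that the largest predicted weight of a site tends to zero. No
average over the energy is taken. The proof uses a change of variables, a
one-dimensional Laplace integral, the central limit theorem and an elementary
inequality. For $D=0$ and Gaussian $W$ with standard deviation $1\ll\sigma\ll N$,
we deduce the predicted fractal scaling of the moments.
\end{abstract}

\section{Introduction}

An eigenvector of a matrix from the Gaussian Unitary Ensemble (GUE) is uniformly
distributed on the sphere, so its squared components are close to independent
exponential variables with a common mean. Once a random matrix has a preferred
basis, symmetry no longer determines its eigenvectors. A basic example is
\begin{equation}\label{model}
H=W\tilde HW+D,\qquad W=\operatorname{diag}(w_j),\quad D=\operatorname{diag}(d_j),
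\end{equation}
where $w_j$ and $d_j$ are real and the $N\times N$ Hermitian matrix $\tilde H$ has
density proportional to $\exp(-\frac N2\Tr\tilde H^2)$.

Truong and Ossipov \cite{TO}, extending their work on the cases $D=0$ \cite{TOa}
and $W=I$ \cite{TOb}, found that the components still have the moments of
exponential variables, with means given by an explicit Lorentzian profile. The same
profile gives the density of states. Their derivation restricts an integral over
$4\times4$ supermatrices to its saddle-point manifold and does not estimate the
error.

When $W$ is a multiple of the identity, two rigorous methods are available. Benigni
\cite{Ben} proved that the components are asymptotically Gaussian for regular $D$,
using a local law and the eigenvector moment flow of Bourgade and Yau \cite{BY}. The
second method starts from the exact joint density of an eigenvalue and its
eigenvector, which is a Kac--Rice formula \cite{Fyo}. Osman \cite{Osm} used such a
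density for Gaussian-divisible Wigner matrices. The work closest to ours is that of
Fyodorov, Shcherbina and Shcherbina \cite{FSS} on the Rosenzweig--Porter model,
where the $d_j$ are independent samples from a smooth density. They arrive at a
four-dimensional saddle-point integral involving exponential variables with complex
rates, and control it by estimates on the empirical distribution of the $d_j$. Both
papers also treat extreme components, which we do not consider.

In this paper we prove the formulas of \cite{TO} for general $W$ and $D$, under a
bulk condition on the energy and, for the moments, the condition that no single
site dominates the profile. We start from the same two exact identities as
\cite{FSS,Osm}, adapted to include $W$. The simplification is in the asymptotic
analysis. We first evaluate the determinant in the Kac--Rice formula, uniformly in
the eigenvector, by a one-dimensional integral. What remains is a positive measure:
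the law of independent exponential variables, reweighted through one normalized
complex sum. Its limit is given by the central limit theorem. Its tails are
controlled by the inequality
\begin{equation}\label{key}
\log\left(1-r+\tfrac13r^2\right)\ge-r-\tfrac16r^2,\qquad r\in\mathbb R,
\end{equation}
applied at each site separately. This replaces the multidimensional saddle-point
analysis, and it requires no local law and no regularity or boundedness of the
$w_j$ and $d_j$. The inequality itself is a Legendre-dual form of the bound used in
a standard proof of Pinsker's inequality. It holds because the difference of its
two sides vanishes at $0$ and has derivative $r^3/(9-9r+3r^2)$, which has the sign
of $r$.

Section \ref{sec-main} contains the theorem and its proof. Section \ref{sec-random}
applies it to Gaussian $W$, and Section \ref{sec-end} lists what is left open. The
two exact identities are proved in the appendices.

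\section{Eigenvector moments and the density of states}\label{sec-main}

Let $E_\alpha$ and $\psi^\alpha$ be the eigenvalues and normalized eigenvectors of
$H$, and let $\avg{\cdot}$ denote the GUE average. The quantities of interest are
\begin{equation}\label{def}
\rho(E)=\frac1N\sum_\alpha\avg{\delta(E-E_\alpha)},\qquad
I_q(n)=\frac1{N\rho(E)}\sum_\alpha\avg{|\psi^\alpha_n|^{2q}\delta(E-E_\alpha)}.
\end{equation}
The numbers $E$, $w_j$ and $d_j$ are deterministic and may all depend on $N$. We
take $w_j\ne0$; vanishing $w_j$ are dealt with at the end of the section.

Put $a_j=(E-d_j)/w_j^2$ and $A=\operatorname{diag}(a_j)$. Then
$H-E=W(\tilde H-A)W$, so $H\psi=E\psi$ is equivalent to $\tilde H\phi=A\phi$ for the
unit vector $\phi\propto W\psi$. Writing $p_j=|\phi_j|^2$ and
$V=\sum_jp_j/w_j^2$, we have $|\psi_n|^2=p_n/(w_n^2V)$. A change of variables
(Appendix \ref{app-kr}) gives
\begin{equation}\label{kr}
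\rho(E)I_q(n)=\frac{N^{N-1}}{\sqrt{2\pi N}}\int_{\mathbb R_+^N}dp\;
\delta\Big(1-\sum_jp_j\Big)\,|\psi_n|^{2q}\,V\,P(p)\,
e^{-N\sum_ja_j^2p_j+\frac N2(\sum_ja_jp_j)^2}.
\end{equation}
Here $P(p)=\avg{\det(A_\phi-K)^2}$, the operator $A_\phi$ is the compression of $A$
to $\phi^\perp$, and $K$ is a Hermitian operator on $\phi^\perp$ with density
proportional to $\exp(-\frac N2\Tr K^2)$. The right-hand side is continuous in $E$,
so \eqref{def} has a meaning at every energy.

The self-consistent equation of \cite{TO} for $z=t+\ii s$ is
\begin{equation}\label{sc}
z=\frac1N\sum_ju_j,\qquad u_j=\frac1{a_j-z}=\frac{w_j^2}{E-d_j-w_j^2z}.
\end{equation}
Given a solution with $s>0$, define
\begin{gather*}
\ell_j=\frac{sw_j^2}{(E-d_j-w_j^2t)^2+w_j^4s^2},\qquad
\rho_0=\frac1{\pi N}\sum_j\ell_j,\\
m_j=\frac{\ell_j}{\pi N\rho_0},\qquad
\omega=\frac1N\sum_j(\Im u_j)^2.
\end{gather*}
The weights $m_j$ sum to one. We say that the energy lies \emph{in the bulk} if
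such a solution exists and, as $N\to\infty$,
\begin{equation}\label{bulk}
Ns^2\to\infty\qquad\text{and}\qquad\omega\ge\omega_0
\quad\text{for a constant }\omega_0>0.
\end{equation}
By \eqref{sc} and the Cauchy--Schwarz inequality, $\omega\ge s^2$. Hence
\eqref{bulk} holds whenever $s$ stays away from zero, which is the uniform version
of the assumption $s\ne0$ in \cite{TO}.

\begin{theorem}
Suppose that the energy lies in the bulk. Then, as $N\to\infty$,
\begin{equation}\label{dos}
\rho(E)=(1+o(1))\,\frac s{\pi N}\sum_j\frac{w_j^2}{(E-d_j-w_j^2t)^2+w_j^4s^2}.
\end{equation}
If moreover $\max_jm_j\to0$, then for every fixed real $q\ge1$, uniformly in $n$,
\begin{equation}\label{mom}
I_q(n)=(1+o(1))\,\frac{\Gamma(q+1)}{(\pi\rho(E)N)^q}
\left[\frac{sw_n^2}{(E-d_n-w_n^2t)^2+w_n^4s^2}\right]^q.
\end{equation}
\end{theorem}

These are Eqs.~(10) and (11) of \cite{TO}.\footnote{We correct two misprints. The
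factor $1/N$ in $I_q(n)$ is missing from Eq.~(2) of \cite{TO} but present in its
Eq.~(4). Our \eqref{sc} is its Eq.~(7), whose real part has $w_i^2$ in the
numerator where its Eq.~(9) has $w_i^4$.}
The proof has four steps, and $N$ is large throughout. Since $\Im u_j=s|u_j|^2$, the
imaginary part of \eqref{sc} gives the first of the relations
\begin{equation}\label{u}
\sum_j|u_j|^2=N,\qquad \max_j\frac{|u_j|}{\sqrt N}\le\frac1{s\sqrt N}\to0.
\end{equation}
We shall also use the number
\begin{equation}\label{kappa}
\kappa=1-\frac1N\sum_ju_j^2=-\frac{2\ii s}N\sum_ju_j|u_j|^2,
\qquad\Re\kappa=2\omega,\quad|\kappa|\le2.
\end{equation}

\paragraph{Step 1: the determinant.}
Let $F(\zeta)=e^{N\zeta^2/2}\prod_k(a_k-\zeta)$ and $h=-2\ii s\sum_jp_ju_j$. On the
simplex $\sum_jp_j=1$ we have $|h|\le2$. We show that, uniformly on the simplex,
\begin{equation}\label{P}
P(p)=N|F(z)|^2\left(\frac{|h|^2}{|\kappa|}+o(1)\right).
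\end{equation}

The duality formula for characteristic polynomials (Appendix \ref{app-dual}) states
that
\begin{equation}\label{dual}
P(p)=\frac{N^2}{4\pi}\int_{\mathbb R^2}(y_1-y_2)^2
\prod_{k=1}^2e^{-Ny_k^2/2}\det(A_\phi-\ii y_k)\,dy_k.
\end{equation}
By the cofactor formula,
$\det(A_\phi-\zeta)=\phi^*\operatorname{adj}(A-\zeta)\phi$. Therefore
$e^{N\zeta^2/2}\det(A_\phi-\zeta)=\sum_jp_jF_j(\zeta)$, where
$F_j(\zeta)=F(\zeta)/(a_j-\zeta)$ is entire. As in \cite{FSS}, shift both contours
from $\ii y$ to $t+\ii y$. Expanding $(y_1-y_2)^2$, we get
\begin{equation}\label{M}
P=Ns^2(M_0M_2-M_1^2),\qquad
M_l=\sum_jp_j\sqrt{\frac N{2\pi}}\int_{\mathbb R}(y/s)^lF_j(t+\ii y)\,dy.
\end{equation}

On the half-line $y>0$ write $y=s+v/\sqrt N$. For fixed $v$, Taylor's formula with
\eqref{sc} and \eqref{u} gives, uniformly in $j$,
\[
\frac{F_j(t+\ii y)}{F_j(z)}
=e^{\ii\sqrt Nzv-v^2/2}\prod_{k\ne j}\Big(1-\frac{\ii vu_k}{\sqrt N}\Big)
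=e^{-\kappa v^2/2}+o(1).
\]
To dominate this ratio put $r_k=(y^2-s^2)|u_k|^2>-1$. Since
$\max(1,1+r_k)\le(y+s)^2/s^2$,
\[
r_k-\log(1+r_k)=\int_0^{r_k}\frac{r\,dr}{1+r}
\ge\frac{s^2r_k^2}{2(y+s)^2}=\frac{v^2}{2N}(\Im u_k)^2.
\]
Using $\sum_kr_k=N(y^2-s^2)$, we obtain for all $y>0$
\[
\left|\frac{F_j(t+\ii y)}{F_j(z)}\right|^2
=e^{-r_j}\prod_{k\ne j}(1+r_k)e^{-r_k}
\le\exp\Big\{1-\frac{v^2}2\Big(\omega-\frac1{Ns^2}\Big)\Big\}.
\]
Now $y/s=1+v/(s\sqrt N)$ and $F_j(z)=F(z)u_j$. By dominated convergence, the
half-line $y>0$ contributes $c+o(|F(z)|/s)$ to each of $M_0,M_1,M_2$, where
$c=F(z)\kappa^{-1/2}\sum_jp_ju_j$. The half-line $y<0$ contributes to $M_l$ the
complex conjugate multiplied by $(-1)^l$. Since
\[
(c+\bar c)^2-(c-\bar c)^2=4|c|^2=\frac{|F(z)|^2|h|^2}{s^2|\kappa|},
\]
Eq.~\eqref{M} gives \eqref{P}.

\paragraph{Step 2: exponential variables.}
In \eqref{kr} substitute $p_j=|u_j|^2x_j/N$, and define real $\xi$, $\eta$, $Z$ by
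\begin{equation}\label{xi}
\xi+\ii\eta=\frac1{\sqrt N}\sum_ju_j(x_j-1),\qquad Z=\sum_jm_jx_j.
\end{equation}
Since $\ell_j=s|u_j|^2/w_j^2$, we have $V=\pi\rho_0Z/s$ and $|\psi_n|^2=m_nx_n/Z$.
By \eqref{sc},
\[
\sum_jp_j=1+\frac\eta{s\sqrt N},\qquad
\sum_j(a_j-t)p_j=t+\frac\xi{\sqrt N},\qquad
N\sum_j|a_j-z|^2p_j=\sum_jx_j.
\]
Thus the delta function in \eqref{kr} becomes $s\sqrt N\,\delta(\eta)$, and on its
support the exponent equals
\[
-\sum_jx_j+\frac{\xi^2}2-N(t^2-s^2).
\]
The factor $e^{-N(t^2-s^2)}$ and the Jacobian $N^{-N}\prod_j|u_j|^2$ multiply to
$N^{-N}|F(z)|^{-2}$, which cancels the factor $|F(z)|^2$ in \eqref{P}.

Let $\Ex$ be the expectation for which the $x_j$ are independent exponential
variables of mean one. Then $\nu(f)=\Ex[\delta(\eta)f]$ is a finite positive
measure on the simplex $\{\eta=0\}$, and we have shown that
\begin{equation}\label{master}
\frac{\rho(E)I_q(n)}{\rho_0\,m_n^q}
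=\sqrt{\frac\pi2}\;\nu\left(e^{\xi^2/2}
\Big(\frac{|h|^2}{|\kappa|}+o(1)\Big)\,x_n^q\,Z^{1-q}\right).
\end{equation}

We shall prove that the right-hand side tends to $\Gamma(q+1)$ for every sequence
$n=n(N)$, and hence uniformly in $n$. The assumption $\max_jm_j\to0$ is used only
for the variable $Z$, which is absent when $q=1$. Since
$\sum_nI_1(n)=\sum_nm_n=1$, the case $q=1$ gives $\rho(E)/\rho_0\to1$, which is
\eqref{dos}. The general case then gives \eqref{mom}.

\paragraph{Step 3: the limit law.}
Passing to a subsequence, we may assume that $\kappa$, and with it $\omega$,
converges; we denote the limits by the same letters. Under $\Ex$, the variable $h$
has mean $\kappa$ by \eqref{kappa} and variance at most $4/(Ns^2)$. The variable
$Z$ has mean $1$ and variance at most $\max_jm_j$. So $h\to\kappa$ and $Z\to1$ in
probability. By \eqref{u} and Lindeberg's theorem, $(\xi,\eta)$ converges to a
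centred Gaussian pair with
\begin{equation}\label{cov}
\Ex\,\xi^2=1-\omega,\qquad\Ex\,\eta^2=\omega,\qquad
\Ex\,\xi\eta=-\tfrac12\Im\kappa.
\end{equation}
In the limit this pair is independent of $x_n$, because the $n$th term of the sum
in \eqref{xi} tends to zero.

We insert $\delta(\eta)$ by Fourier inversion, as is usual for conditional limit
theorems \cite{Hol}. Put $c_j=\Im u_j/\sqrt N$, so that $\sum_jc_j^2=\omega$ and
$c_j^2\le\omega/2$. For real $\lambda$ and $b_j$,
\[
\big(1+(\lambda c_j+b_j)^2\big)(1+b_j^2)\ge1+\tfrac12\lambda^2c_j^2
\ge\big(1+\tfrac14\omega\lambda^2\big)^{2c_j^2/\omega},
\]
where the last step is Bernoulli's inequality. Consequently
\begin{equation}\label{cf}
\Big|\Ex\,e^{\ii\lambda\eta+\ii\sum_jb_jx_j}\Big|
=\prod_j\big(1+(\lambda c_j+b_j)^2\big)^{-1/2}
\le\frac{e^{\sum_jb_j^2/2}}{1+\omega\lambda^2/4}.
\end{equation}
A fixed real linear combination $\Lambda$ of $\xi,x_n,\Re h,\Im h,Z$ equals a
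constant plus $\sum_jb_jx_j$, and $\sum_jb_j^2=\operatorname{Var}\Lambda$ is
bounded. By \eqref{cf}, dominated convergence applies to
\[
\nu(e^{\ii\Lambda})=\frac1{2\pi}\int_{\mathbb R}
\Ex\,e^{\ii\lambda\eta+\ii\Lambda}\,d\lambda.
\]
By L\'evy's continuity theorem, the law of $(\xi,x_n,h,Z)$ under $\nu$ converges
weakly to $(2\pi\omega)^{-1/2}$ times the limit law above conditioned on $\eta=0$.

By \eqref{cov}, the conditional variance of $\xi$ is $1-|\kappa|^2/(4\omega)$, so
$e^{\xi^2/2}$ has conditional mean $2\sqrt\omega/|\kappa|$. For the limit measure,
the right-hand side of \eqref{master} therefore equals
\[
\sqrt{\frac\pi2}\cdot\frac1{\sqrt{2\pi\omega}}\cdot
\frac{2\sqrt\omega}{|\kappa|}\cdot|\kappa|\cdot\Gamma(q+1)=\Gamma(q+1).
\]
It remains to show that the integrand in \eqref{master} is uniformly integrable.

\paragraph{Step 4: uniform integrability.}
For any real numbers $\tau_j>-1$, with $L=\max_j(1+\tau_j)$,
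\begin{equation}\label{tilt}
\nu\big(e^{-\sum_j\tau_jx_j}\big)\le\frac L{\sqrt\omega}\prod_j\frac1{1+\tau_j}.
\end{equation}
Indeed, rescaling the $x_j$ shows that the left-hand side is
$\prod_j(1+\tau_j)^{-1}$ times a value of the density of
$\sum_jc_jx_j/(1+\tau_j)$. By \eqref{cf}, the characteristic function of this sum
has modulus at most $|\Ex\,e^{\ii\lambda\eta/L}|\le(1+\omega\lambda^2/(4L^2))^{-1}$.
So the density is at most $L/\sqrt\omega$. We apply \eqref{tilt} three times.

(i) For $\theta\in\mathbb R$ put $v_j=\theta u_j/\sqrt N$ and
$\tau_j=-\Re v_j+\frac13|v_j|^2$. Then $\frac14\le1+\tau_j\le2(1+\theta^2)$. On the
support of $\nu$ we have $\sum_j|u_j|^2(x_j-1)=0$, so that
$\theta\xi=-\sum_j\tau_j(x_j-1)$ there. Inequality \eqref{key} with $r=\Re v_j$,
together with $1+\tau_j\ge1-r+\frac13r^2$, gives
\[
\sum_j\big(\tau_j-\log(1+\tau_j)\big)
\le\sum_j\Big(\frac{|v_j|^2}3+\frac{(\Re v_j)^2}6\Big)
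=\Big(1-\frac\omega3\Big)\frac{\theta^2}2.
\]
Hence
\[
\nu(e^{\theta\xi})\le2\omega^{-1/2}(1+\theta^2)\,e^{(1-\omega/3)\theta^2/2}.
\]
Average this over a centred Gaussian $\theta$ of variance $\beta=1+\omega_0/3$.
Since $\beta(1-\omega/3)\le1-\omega_0^2/9$, we find that $\nu(e^{\beta\xi^2/2})$ is
bounded uniformly in $N$.

(ii) Taking $\tau_n=-\frac12$ and all other $\tau_j=0$ gives
$\nu(e^{x_n/2})\le2\omega^{-1/2}$.

(iii) Fix $k>0$ and put $\epsilon=1/(k+2)$. For large $N$ all $m_j\le\epsilon$.
Taking $\tau_j=\lambda m_j$ with $\lambda\ge0$, and using
$1+\lambda m_j\ge(1+\epsilon\lambda)^{m_j/\epsilon}$, gives
$\nu(e^{-\lambda Z})\le\omega^{-1/2}(1+\epsilon\lambda)^{-k-1}$. Integration against
$\lambda^{k-1}d\lambda$ shows that $\nu(Z^{-k})$ is bounded.

Thus $e^{\xi^2/2}$ is bounded in $L^\beta(\nu)$, the variables $x_n$ and $Z^{-1}$
are bounded in every $L^k(\nu)$, and $|h|\le2$. By H\"older's inequality, the
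integrand in \eqref{master} is bounded in $L^{\beta'}(\nu)$ for $1<\beta'<\beta$.
It is therefore uniformly integrable, and the theorem is proved. \qed

\paragraph{Special cases and the role of the assumptions.}
For $W=I$, $D=0$ and fixed $|E|<2$ we have $s=\sqrt{1-E^2/4}$ and $m_j=1/N$. The
theorem then gives the semicircle law and $I_q(n)\sim\Gamma(q+1)N^{-q}$. More
generally, suppose that the empirical distribution of the $a_j$ converges and that
the limit of \eqref{sc} has a solution in the upper half-plane. By Hurwitz's
theorem, \eqref{sc} has solutions converging to it, so the energy lies in the bulk.

Condition \eqref{bulk} also allows $s\to0$, as in the fractal phase of the
Rosenzweig--Porter model. In the setting of \cite{FSS}, our $Ns^2$ is their $K_N$,
while $m_j\le1/K_N$ and $\omega=K_N\sum_jm_j^2$. Their Eqs.~(2.5) and (2.12) give
$K_N\to\infty$ and $\omega\to\frac12$ in probability, so both of our assumptions
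are met.

Neither assumption can simply be dropped. For the GUE at fixed $N$, the right-hand
side of \eqref{dos} vanishes as $E\uparrow2$, whereas $\rho(2)>0$. So $s>0$ alone
is not enough when $E$ depends on $N$. If $\max_jm_j$ does not tend to zero, then
\eqref{mom} contradicts $I_q(n)\le1$ for large $q$.

Finally, a site with $w_j=0$ and $d_j\ne E$ splits off from $H$. Delete such sites
and multiply the remaining $N'$ values of $w_j^2$ by $\sqrt{N'/N}$. This gives the
model \eqref{model} in dimension $N'$, with the same values of $\ell_j$, $\omega$,
$Ns^2$ and $N\rho(E)$. The theorem therefore covers this case too.

\section{Model with Gaussian $W$ and $D=0$}\label{sec-random}

Now let $D=0$, and let the $w_j$ be independent centred Gaussian variables of
variance $\sigma^2$, independent of $\tilde H$. As in \cite{TO}, we compute
$I_q(n)$ for each realization of $W$ and denote by $\hat I_q$ the average of
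$\sum_nI_q(n)$ over $W$.

Suppose first that $\sigma$ and $E\ne0$ are fixed and that the average of
\eqref{sc} over $W$ has a solution with $s>0$. By the law of large numbers and
Hurwitz's theorem, $z$ converges to that solution almost surely. The $\ell_j$ are
then bounded and their sum is of order $N$, so the theorem applies to almost every
realization. For growing $\sigma$ it gives an explicit answer.

\begin{corollary}
Let $E=1$, $\sigma\to\infty$ and $\sigma/N\to0$. For every fixed $q\ge1$,
\begin{equation}\label{frac}
\hat I_q=(1+o(1))\,\frac{q\,\Gamma(q-\frac12)}{\sqrt\pi}
\left(\frac\sigma{\sqrt\pi N}\right)^{q-1}.
\end{equation}
\end{corollary}

\begin{proof}
Let $g(w)=w^2/(1+w^4)$. The mean of $g(w_j)^q$ is asymptotic to
\begin{equation}\label{g}
\frac1{\sqrt{2\pi}\,\sigma}\int_{\mathbb R}g(w)^q\,dw
=\frac{\Gamma(q-\frac12)}{2^q\,\Gamma(q)\,\sigma},
\end{equation}
by the beta integral and the duplication formula. The three sums $\sum_jg(w_j)$,
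$\sum_jg(w_j)^q$ and $\#\{j:w_j^2\le\sigma\}$ have independent terms in $[0,1]$ and
means at least of order $N/\sigma$. By Chernoff's bound, each is within a factor
$1\pm(\sigma/N)^{1/4}$ of its mean, outside an event of probability
$O(e^{-c\sqrt{N/\sigma}})$ for some $c>0$. Since $\sum_nI_q(n)\le1$, this event is
negligible in \eqref{frac}.

Outside it, all but $o(N)$ of the $a_j=w_j^{-2}$ are smaller than $1/\sigma$. So
$\zeta-N^{-1}\sum_j(a_j-\zeta)^{-1}$ converges to $\zeta+1/\zeta$ uniformly near
$\ii$, and \eqref{sc} has a solution $z=\ii+o(1)$. It follows that
$\ell_j=(1+o(1))g(w_j)$ uniformly in $j$, and that $\max_jm_j=O(\sigma/N)$. The
theorem applies along every sequence of such realizations, hence uniformly over
them, and gives
\[
\sum_nI_q(n)=(1+o(1))\,\Gamma(q+1)\,
\frac{\sum_jg(w_j)^q}{\big(\sum_jg(w_j)\big)^q}.
\]
Inserting \eqref{g} yields \eqref{frac}.
\end{proof}

For integer $q$ this is Eq.~(30) of \cite{TO}, since the product appearing there
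equals $(2q-3)!!/2^{q-1}=\Gamma(q-\frac12)/\sqrt\pi$. For $\sigma=N^\gamma$ with
$0<\gamma<1$ and for $q>1$, it confirms the fractal dimension $D_q=1-\gamma$.

\section{Conclusions}\label{sec-end}

In the bulk, the density of states and the eigenvector moments of the model
\eqref{model} both follow from the single formula \eqref{master}. The
self-consistent equation centres and normalizes the sum $\xi+\ii\eta$, and the
factor $\Gamma(q+1)$ is the $q$th moment of one exponential variable.

The theorem does not cover the spectral edges, or the moments when a few sites
carry a finite share of the weight, as is expected for $\sigma\gtrsim N$ in
Section \ref{sec-random}. For real symmetric matrices the analogue of \eqref{kr}
contains the absolute value of a determinant in place of its square, and Step 1
would need a different argument.

\appendix

\section{Joint density of an eigenvalue and its eigenvector}\label{app-kr}

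For scalar $W$, formula \eqref{kr} is \cite[Proposition 3.1]{FSS} up to the
constant; see also \cite{Fyo,Osm}. We derive it in general.

In the decomposition $\mathbb C\phi\oplus\phi^\perp$, the equation
$\tilde H\phi=A\phi$ fixes the first row and column of $\tilde H$ and leaves the
remaining block $K$ free. So the triples $(E,\mathbb C\phi,K)$ parametrize matrices
$\tilde H$ together with a marked eigenpair of $H$. Almost every $H$ has simple
spectrum, and then it has one preimage for each eigenvalue.

We have $\tilde H-A=0\oplus(K-A_\phi)$. Differentiating $(\tilde H-A)\phi=0$ with
$d\phi\perp\phi$ gives
\[
(d\tilde H)\phi=W^{-2}\phi\,dE+(A_\phi-K)\,d\phi.
\]
The component along $\phi$ is $V\,dE$. The orthogonal component depends on $d\phi$
through the complex-linear map $A_\phi-K$, whose real determinant is
$\det(A_\phi-K)^2$. A variation of $K$ alone changes only the last block. The
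Jacobian is therefore block triangular and equals $V\det(A_\phi-K)^2$.

By unitary invariance, the first column of $\tilde H$ is independent of $K$, and its
density at the point $A\phi$ is
\[
\sqrt{\frac N{2\pi}}\;e^{-\frac N2(\phi^*A\phi)^2}
\Big(\frac N\pi\Big)^{N-1}e^{-N(\|A\phi\|^2-(\phi^*A\phi)^2)}.
\]
Integration over $K$ produces $P$. It depends only on $p$, because diagonal unitary
matrices commute with $A$. Finally, the volume measure on the lines $\mathbb C\phi$
has total mass $\pi^{N-1}/(N-1)!$ and makes $p$ uniform on the simplex. Its image
is thus $\pi^{N-1}\delta(1-\sum_jp_j)\,dp$. Multiplying these factors and dividing
by $N$, as in \eqref{def}, gives \eqref{kr}.

\section{The average of the squared determinant}\label{app-dual}

Formula \eqref{dual} is a case of a known duality \cite{BH,Des}. It is derived with
Grassmann variables in \cite{FSS,Osm}. We check it by the familiar device of
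exchanging two Laplacians.

Let $B$ and $Y$ be Hermitian matrices with eigenvalues $\mu_j$ and $y_k$, where $Y$
is $2\times2$. Consider the polynomial
\[
\Phi(B,Y)=\det(B\otimes1-1\otimes Y)=\prod_k\det(B-y_k),
\]
and let $\Delta_B=\sum_{j,l}\partial_{B_{jl}}\partial_{B_{lj}}$. With
$G_k=(B-y_k)^{-1}$ and $g_{jk}=(\mu_j-y_k)^{-1}$, differentiating the determinants
gives
\[
\frac{\Delta_B\Phi}\Phi=\Tr\Big(\sum_kG_k\Big)^2-\sum_k(\Tr G_k)^2
=\sum_j\Big(\sum_kg_{jk}\Big)^2-\sum_k\Big(\sum_jg_{jk}\Big)^2.
\]
The last expression changes sign when $B$ and $Y$ exchange roles. Hence
$\Delta_B\Phi=-\Delta_Y\Phi$ and, since the two Laplacians commute,
\[
e^{\Delta_B/(2N)}\Phi=e^{-\Delta_Y/(2N)}\Phi.
\]
At $Y=0$ the left-hand side is $\avg{\det(B-K)^2}$. The right-hand side is the
average of $\Phi(B,\ii Y)$ over $Y$ with density proportional to
$\exp(-\frac N2\Tr Y^2)$. The eigenvalues of such a $Y$ have density
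$\frac{N^2}{4\pi}(y_1-y_2)^2e^{-N(y_1^2+y_2^2)/2}$. Taking $B=A_\phi$ gives
\eqref{dual}.

\end{document}
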